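\documentclass[10pt,journal,onecolumn,compsoc]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\vc}{\mathbf{c}}
\DeclareMathOperator{\cpr}{cpr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}

\title{The Cubic Exponent of\\ Symmetric Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\IEEEtitleabstractindextext{%
\begin{abstract}
A symmetric Nonnegative Matrix Factorization (NMF) $X=UU^\T$ of an $n\times n$ matrix can require about $n^2/2$ columns, so it can have $\Theta(n^3)$ unknowns although $X$ has only $n^2$ entries. General-purpose algebraic methods solve the problem with $r$ columns in time $2^{O(nr)}$, and they find the least possible $r$, the cp-rank, in time $2^{O(n^3)}$. We prove that these bounds are optimal up to one logarithm in the exponent. Under the Exponential Time Hypothesis, symmetric NMF takes time $2^{\Omega(nr/\log n)}$ throughout the range $n\le r\le(1/2-\delta)n^2$, whether it is solved exactly or to high accuracy. The same holds for its penalized splitting. Approximating the cp-rank within any factor $n^{o(1)}$ still takes time $2^{n^{3-o(1)}}$. Symmetric NMF is therefore strictly harder than nonsymmetric NMF, which can be solved in time $2^{O(n^2)}$ for every $r$. The constant $1/2$ is sharp: once $r\ge n(n+1)/2$, the optimal value can be computed to high accuracy in time $2^{O(n)}$, and exact solvability can be decided in time $2^{O(n^2\log n)}$.
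\end{abstract}

\begin{IEEEkeywords}
Symmetric nonnegative matrix factorization, cp-rank, Exponential Time Hypothesis, overparameterization, moment matrices.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

For a nonnegative matrix $X\in\R^{n\times n}$ and a factorization rank $r$, Nonnegative Matrix Factorization (NMF) is the problem
\begin{equation}\label{eq:NMF}
\min_{U,V\in\R^{n\times r}}\ \tfrac12\|X-UV^\T\|_F^2\quad\text{subject to } U\ge0,\ V\ge0 .
\end{equation}
It is a standard tool for extracting features from nonnegative data \cite{LS,Gillis}. In symmetric NMF, the matrix $X$ is symmetric and a single factor is used twice:
\begin{equation}\label{eq:SNMF}
\min_{U\in\R^{n\times r}}\ \tfrac12\|X-UU^\T\|_F^2\quad\text{subject to } U\ge0 .
\end{equation}
This problem arises in graph clustering \cite{KYP} and in conic reformulations of nonconvex quadratic programs \cite{Burer}.

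If the optimal value of \eqref{eq:SNMF} is zero for some $r$, then $X$ is \emph{completely positive}, and the least such $r$ is its \emph{cp-rank} $\cpr(X)$. How to compute this number is one of the basic questions about completely positive matrices \cite{BSM,BDS}. It is at most $n(n+1)/2$ by Carath\'eodory's theorem, and it can be as large as $(1/2-o(1))n^2$ \cite{BSU}. Problem \eqref{eq:NMF}, in contrast, is trivial for $r\ge n$.

The alternating algorithms that work well for \eqref{eq:NMF} do not apply to \eqref{eq:SNMF}. Li, Zhu, Li and Liu \cite{LZLL} overcome this by passing to the penalized splitting
\begin{equation}\label{eq:split}
\min_{U,V\in\R^{n\times r}}\ \tfrac12\|X-UV^\T\|_F^2+\tfrac\lambda2\|U-V\|_F^2\quad\text{subject to } U\ge0,\ V\ge0 .
\end{equation}
They prove that, for an explicit finite $\lambda$, alternating algorithms for \eqref{eq:split} converge to a critical point of \eqref{eq:SNMF}. As far as critical points are concerned, symmetry is thus no obstacle.

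We ask whether the same is true of global solutions. Both problems are NP-hard, which does not distinguish them. Treating every entry of the factors as an unknown solves \eqref{eq:NMF} in time $2^{O(n^2)}$ and \eqref{eq:SNMF} in time $2^{O(n^3)}$. The second bound looks wasteful, because its exponent is much larger than the number of entries of $X$. We show that it is essentially the truth.

\subsection{Main Contributions}

Our lower bounds assume the Exponential Time Hypothesis (ETH). In this summary we omit factors that are polynomial in the input length and in the number of digits requested.
\begin{itemize}[leftmargin=*]
\item We prove that \eqref{eq:SNMF} takes time $2^{\Omega(nr/\log n)}$ whenever $n\le r\le(1/2-\delta)n^2$, and that so does \eqref{eq:split} for every fixed $\lambda>0$ (Theorem~\ref{thm:main}(a)). The upper bound is $2^{O(nr)}$. In particular, the cost of computing the cp-rank lies between $2^{\Omega(n^3/\log n)}$ and $2^{O(n^3)}$, and symmetric NMF is strictly harder than nonsymmetric NMF.

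\item We show that moderate overparameterization does not remove the difficulty. For $1\le\rho\le n^{1/4}$, approximating the cp-rank of a completely positive matrix within a factor $\rho$ takes time $2^{\Omega((n/\rho)^3/\log n)}$ (Theorem~\ref{thm:main}(b)). The gap comes from a rigidity property of moment matrices and does not use the PCP theorem.

\item We locate the amount of overparameterization at which the cost collapses. For $r\ge n(n+1)/2$, the optimal value of \eqref{eq:SNMF} can be approximated in time $2^{O(n)}$ and compared exactly with zero in time $2^{O(n^2\log n)}$ (Theorem~\ref{thm:dual}). Hence the transition occurs at $r=(1/2+o(1))n^2$, and deciding whether a factorization exists is much easier than estimating how many columns it needs.
\end{itemize}

\subsection{Related Work}

The splitting \eqref{eq:split} was used in \cite{KYP}, analyzed in \cite{ZLLL,LZLL}, and extended to other symmetric models in \cite{YWZL}. These guarantees concern critical points.

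For exact nonsymmetric NMF, Vavasis \cite{Vavasis} proved NP-hardness, and Shitov \cite{Shitov} proved completeness for the existential theory of the reals. Arora, Ge, Kannan and Moitra \cite{AGKM} gave a polynomial-time algorithm for each fixed $r$ and excluded time $n^{o(r)}$ under ETH. Moitra \cite{Moitra} improved the running time to $(2^rn)^{O(r^2)}$.

For symmetric NMF, Berman and Rothblum \cite{BR} computed the cp-rank by decision procedures for the reals, and Elbassioni and Nguyen \cite{EN} obtained time $n^{O(r^2)}$, which is better for small $r$. Dickinson and Gijben \cite{DG} proved that testing complete positivity is NP-hard. Vandaele \cite{Vandaele} proved that \eqref{eq:SNMF} is strongly NP-hard already for $r=2$. These two results start from graph problems on $O(n)$ vertices, which can be solved in time $2^{O(n)}$. To our knowledge, no lower bound of the form $2^{\omega(n^2)}$, which is what a separation from \eqref{eq:NMF} requires, was known.

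We use several established ideas. Reductions through partially specified matrices appear in \cite{Shitov}. Routing a formula through a fixed network at a logarithmic cost is standard in ETH lower bounds; see \cite{Marx}. The first step of Lemma~\ref{lem:rigid} is the classical description of singular positive Hankel matrices \cite{CF}. Rank gaps for spaces of matrices over finite fields are studied in \cite{GRT}. Lemma~\ref{lem:pad} is an explicit version of the dimension count used in \cite{BSU}; see also \cite{Lavi}. Testing complete positivity by optimizing over the dual cone is the approach of \cite{DG,BdK}, to which Theorem~\ref{thm:dual} adds a separation bound.

\section{Transforming Switching Systems to Symmetric NMF}\label{sec:transform}

\subsection{Notations}

Input matrices have integer entries, and $L$ is the bit length of the input. We put $\cpr(X)=\infty$ if $X$ is not completely positive. The inequality $U\ge0$ is entrywise, $\preceq$ is the positive semidefinite (PSD) order, and $J$ is the all-ones matrix.

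We write $x\lesssim y$ if $x\le2^{P}y$, where $P$ is a fixed polynomial in the input size of the construction under discussion, with dimensions counted in unary. Polynomially many such estimates with a common $P$ can be chained. Every nonzero singular value of an integer matrix of polynomial bit length is $\gtrsim1$, because all of them are $\lesssim1$ and the product of their squares is a positive integer.

By the sparsification lemma \cite{IPZ}, ETH can be stated as follows: there is $c_0>0$ such that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{c_0M})$.

\subsection{One Matrix Can Constrain Many Columns}

We start with an example. For $x\in\{0,1\}^{n/2}$ let $u(x)=(x,\mathbf 1-x)$, and let $X$ be a sum of $r$ matrices $u(x)u(x)^\T$. In any factorization $X=UU^\T$ with $U\ge0$, the zeros of $X$ force $u_iu_{i+n/2}=0$ in every column $u$. The kernel of $X$ forces $u_i+u_{i+n/2}$ to be independent of $i$. So every column is a multiple of some $u(x)$ and carries $n/2$ bits. There are $2^{nr/2}$ lists of $r$ words but at most $(r+1)^{n^2}$ possible sums. For $r=\Theta(n^2)$, some matrix therefore has $2^{\Omega(n^3)}$ factorizations.

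The example shows that a constraint which is paid for once in the order of $X$ acts on all columns simultaneously. To obtain hardness, we also need the columns to communicate. The next definition provides both features.

\begin{defi}
A \emph{switching system} is a list of conditions
\[
A_iz=0\quad\text{or}\quad B_iz=0,\qquad i=1,\dots,m,
\]
on a real vector $z$, where $A_i,B_i$ are integer matrices. Its \emph{size} is the dimension of $z$ plus the total number of rows of these matrices. Its solution set is denoted by $\calZ$.

The variable is partitioned as $z=(a_1,b_1,\dots,a_4,b_4,z_0)$, and $(a_\pi,b_\pi)$ is called \emph{port} $\pi$. Given integer target matrices $T_1,\dots,T_4$, the \emph{error} of a finite list of vectors in $\calZ$ is
\[
\max_\pi\Big\|\sum a_\pi b_\pi^\T-T_\pi\Big\|_F ,
\]
where the sum runs over the list. A list with error zero is a \emph{realization}. It is \emph{balanced} if $\sum a_\pi=0$ and $\sum b_\pi=0$ for all $\pi$.
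\end{defi}

An ordinary homogeneous linear equation is the case $A_i=B_i$. Only four blocks of $\sum zz^\T$ are prescribed in a realization, whereas symmetric NMF prescribes every entry. The following theorem removes this difference at a cost of linearly many columns.

\begin{thm}\label{thm:transform}
Given a switching system of size $s$, its targets, and a positive integer $\Lambda$, one can construct in polynomial time a symmetric integer matrix $X$ of order $O(s)$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If there is a balanced realization of length $\mu\le\Lambda$ whose entries are at most $\Lambda$ in absolute value, then $\cpr(X)\le\mu+O(s)$.
\item If $U\ge0$ has $r\le\Lambda$ columns and $\|X-UU^\T\|_F=\eps\le1$, then there is a list of at most $r$ vectors in $\calZ$, each of norm $\lesssim1$, with error $\lesssim\sqrt\eps$. In particular, $\eps=0$ gives a realization.
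\end{enumerate}
\end{thm}

\begin{proof}
Add the vacuous condition ``$z=0$ or $0=0$'' to the system. Extend $z$ by new coordinates $p,q\in\R^m$ and $\alpha_\pi,\beta_\pi\in\R$. We call the following five pairs of blocks \emph{opposite}: $p$ and $q$, and, for each $\pi$, the blocks $(a_\pi,\alpha_\pi)$ and $(b_\pi,\beta_\pi)$.

There are $32$ ways to select one block from each pair. For each selection we form a set $S$ of coordinates. It consists of the selected blocks, the block $z_0$, and a further new coordinate $f_S$, called a \emph{flag}, which belongs to no other set. Let $y$ be the vector of all coordinates, and put $f=\sum_Sf_S$. Define a polyhedral cone $\calK=\{y:Wy\ge0\}$ by
\begin{equation}\label{eq:cone}
\begin{gathered}
p_i,\ q_i,\ \alpha_\pi,\ \beta_\pi,\ f_S\ge0,\qquad \|a_\pi\|_\infty\le\alpha_\pi,\qquad\|b_\pi\|_\infty\le\beta_\pi,\\
\|A_iz\|_\infty\le p_i+f,\qquad\|B_iz\|_\infty\le q_i+f .
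\end{gathered}
\end{equation}
The integer matrix $W$ has $O(s)$ rows. It has full column rank because of the vacuous condition.

Each coordinate subspace $\R^S$ has a basis contained in $\calK$. To see this, let $H\ge1$ be an integer bounding the absolute entries of all $A_i,B_i$. Take the unit vector $e_{f_S}$ and, for every other coordinate $t\in S$, the vector $e_t+He_{f_S}$. If $t$ lies in $a_\pi$ or $b_\pi$, add $e_{\alpha_\pi}$ or $e_{\beta_\pi}$ to it, respectively. The matrix $P_S$ with these columns is unit triangular in a suitable order.

Let $\Gamma_0$ be the symmetric matrix that is zero except between opposite blocks, where
\[
\Gamma_0[p,q]=\Lambda_1(J-I),\qquad
\Gamma_0[(a_\pi,\alpha_\pi),(b_\pi,\beta_\pi)]=\begin{bmatrix}T_\pi&0\\0&\Lambda^3\end{bmatrix}.
\]
Let $\Gamma_S=\Lambda_2P_S(I+J)^2P_S^\T$, extended by zeros outside $S\times S$. The integers $\Lambda_1,\Lambda_2$ are chosen below. We set
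\[
\Gamma=\Gamma_0+\sum_S\Gamma_S,\qquad X=W\Gamma W^\T .
\]

\emph{Proof of (a).} It suffices to write $\Gamma$ as a sum of $\mu+O(s)$ matrices $yy^\T$ with $y\in\calK$. We may assume $\mu\ge1$. Extend each vector $z$ of the realization by
\[
p_i=\|A_iz\|_\infty,\qquad q_i=\|B_iz\|_\infty,\qquad\alpha_\pi=\beta_\pi=\sqrt{\Lambda^3/\mu}\ge\Lambda,\qquad f_S=0 .
\]
The resulting vectors lie in $\calK$ and satisfy $p_iq_i=0$. Let $G'$ be the sum of their outer products. We choose $\Lambda_1$ as an a priori bound on the absolute entries of $G'$, in terms of $s$, $H$ and $\Lambda$.

For each $i\le m$, add one more vector of $\calK$. It has $q_i=1$, it has $p_l=\Lambda_1-G'[p_l,q_i]$ for $l\ne i$, and its other coordinates are zero. Let $G$ be the sum of all $\mu+m$ outer products. Since the realization is balanced, $G$ agrees with $\Gamma_0$ between opposite blocks.

Every other nonzero entry of $G$ lies in some $S\times S$. Hence $G-\Gamma_0=\sum_S\Delta_S$, where each $\Delta_S$ is symmetric, is supported on $S\times S$, and has entries bounded a priori. We can therefore fix $\Lambda_2$ in advance, with polynomial bit length, so that $E_S=P_S^{-1}\Delta_SP_S^{-\T}/\Lambda_2$ has spectral norm at most $1$. Then
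\[
J^2\preceq(I+J)^2-E_S\preceq(2I+J)^2 .
\]
By operator monotonicity of the square root, $C_S=((I+J)^2-E_S)^{1/2}$ satisfies $\|C_S-(I+J)\|_2\le1$. Thus $C_S\ge0$ entrywise, and the columns of $P_SC_S$ lie in $\calK$. Finally,
\[
\Gamma=G+\sum_S(\Gamma_S-\Delta_S)=G+\Lambda_2\sum_S(P_SC_S)(P_SC_S)^\T ,
\]
which uses $\mu+O(s)$ vectors.

\emph{Proof of (b).} Taking traces gives $\|U\|_F\lesssim1$. Put $Y=W^\dagger U$, where $W^\dagger$ is the pseudoinverse. Since $(I-WW^\dagger)X=0$, we have
\[
\|YY^\T-\Gamma\|_F\lesssim\eps,\qquad
\|U-WY\|_F^2=\trace\big((I-WW^\dagger)(UU^\T-X)\big)\lesssim\eps .
\]
So each column $y$ of $Y$ satisfies \eqref{eq:cone} up to an error $\lesssim\sqrt\eps$. Let $u$ be the corresponding column of $U$.

The coordinates $p_i,q_i,\alpha_\pi,\beta_\pi,f_S$ occur as rows of $W$, so they also label entries of $u$. The matrix $X$ vanishes at $(p_i,q_i)$. It also vanishes between $f_S$ and whichever of $\alpha_\pi,\beta_\pi$ lies outside $S$. As $U\ge0$, in each of these pairs one entry of $u$ is at most $\sqrt\eps$.

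If some flag entry of $u$ exceeds $\sqrt\eps$, then for each $\pi$ one of $a_\pi,b_\pi$ has norm $\lesssim\sqrt\eps$. We discard such a column. Otherwise, for each $i$, one of $A_iz,B_iz$ has norm $\lesssim\sqrt\eps$. Stack the corresponding matrices and project $z$ onto the kernel of the stack. The projection lies in $\calZ$, and it moves $z$ by $\lesssim\sqrt\eps$. Since $\Gamma[a_\pi,b_\pi]=T_\pi$, the projected vectors form the required list.
\end{proof}

\section{Nearly Optimal Algorithms for Symmetric NMF}\label{sec:algorithms}

\subsection{Algebraic Method for Symmetric NMF}

The following upper bound is essentially that of \cite{BR}.

\begin{prop}\label{prop:upper}
One can decide whether $\cpr(X)\le r$ in time $2^{O(nr)}\poly(L)$, and hence compute $\cpr(X)$ in time $2^{O(n^3)}\poly(L)$. The optimal values of \eqref{eq:SNMF} and \eqref{eq:split}, for rational $\lambda$, can be computed to within $\eps$ in time $2^{O(nr)}\poly(L,\log(1/\eps))$. For \eqref{eq:NMF}, the corresponding bounds hold with $2^{O(n^2)}$ for every $r$.
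\end{prop}

\begin{proof}
Feasibility of one polynomial inequality of bounded degree in $N$ real variables can be decided in time $2^{O(N)}$ times a polynomial in its bit length \cite{Renegar}. Write every entry of the factors as the square of an unconstrained variable. The objective becomes a polynomial of degree eight in at most $2nr$ variables, and we can bisect on its value. In \eqref{eq:NMF} we may assume $r<n$.
\end{proof}

\subsection{Dual Method for Fully Overparameterized Symmetric NMF}

\begin{thm}\label{thm:dual}
Let $r\ge n(n+1)/2$. The optimal value of \eqref{eq:SNMF} can be computed to within $\eps$ in time $2^{O(n)}\poly(L,\log(1/\eps))$. Whether it is zero, that is, whether $X$ is completely positive, can be decided in time $2^{O(n^2\log n)}\poly(L)$.
\end{thm}

\begin{proof}
The optimal value is $d^2/2$, where $d$ is the distance from $X$ to the closed convex cone of completely positive matrices. The dual cone consists of the copositive matrices, those symmetric $A$ with $x^\T Ax\ge0$ for all $x\ge0$. Hence
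\[
d=\max_{A\in\calB}\,\langle -A,X\rangle,\qquad\calB=\{A\text{ copositive}:\|A\|_F\le1\}.
\]
A symmetric matrix is copositive if and only if no principal submatrix has an entrywise nonpositive inverse \cite{CHL}. So membership in $\calB$ can be tested in time $2^{O(n)}$ times a polynomial in the bit length. The convex body $\calB$ contains the ball of radius $1/(2n)$ about $J/(2n)$. Over such a body, a linear function can be maximized to within $\eps$ in time $\poly(L,\log(1/\eps))$ with a membership oracle \cite[Section~4.3]{GLS}. This proves the first claim.

The same criterion describes $\calB$ by sign conditions on integer polynomials of degree at most $\max(n,2)$ in $O(n^2)$ variables. Eliminate $A$ from the formula ``$A\in\calB$ and $\langle-A,X\rangle=t$''. By the degree and bit-size bounds for quantifier elimination \cite[Theorem~14.16]{BPR}, the result involves integer polynomials in $t$ of degree $n^{O(n^2)}$ with coefficients of bit length $Ln^{O(n^2)}$. The number $d$ is an endpoint of the interval so described, so it is a root of a nonzero one of these polynomials. By Cauchy's root bound, either $d=0$ or $d\ge2^{-Ln^{O(n^2)}}$. Computing $d$ to within a third of this bound proves the second claim.
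\end{proof}

\subsection{Optimality Results}

We now state the main result. In it, $r(n)$ and $\rho(n)$ are functions computable in time polynomial in $n$, and the conditions on them are required for all large $n$.

\begin{thm}[Complexity of symmetric NMF]\label{thm:main}
Assume ETH.
\begin{enumerate}[label=(\alph*)]
\item For every $\delta\in(0,1/2)$ there is $c>0$ with the following property. Let $r=r(n)$ satisfy
\[
n\le r(n)\le(1/2-\delta)n^2,\qquad r(n+1)\le2r(n).
\]
Then no algorithm decides whether $\cpr(X)\le r$ in time $2^{cnr/\log n}\poly(L)$. Moreover, no algorithm computes the optimal value of \eqref{eq:SNMF}, or of \eqref{eq:split} with a fixed $\lambda>0$, to within $\eps$ in time $2^{cnr/\log n}\poly(L,\log(1/\eps))$.

\item There is $c>0$ with the following property. Let $\rho=\rho(n)$ be nondecreasing with $1\le\rho\le n^{1/4}$. Then no algorithm, given a completely positive $X$, returns a number between $\cpr(X)$ and $\rho\cpr(X)$ in time $2^{c(n/\rho)^3/\log n}\poly(L)$.
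\end{enumerate}
\end{thm}

The proof is given in Section~\ref{sec:proof}.

\begin{remark}
Together with Proposition~\ref{prop:upper}, the theorem limits every exact method of dropping symmetry. Under ETH, no polynomial-time reduction maps symmetric NMF of order $n$ to nonsymmetric NMF of order $o(n^{3/2}/\sqrt{\log n})$. The splitting \eqref{eq:split} keeps the order, but its penalty term carries the full cubic exponent.
\end{remark}

\begin{remark}
The hard matrices have entries of polynomial bit length, and the accuracy needed in part (a) is $2^{-\poly(n)}$. The theorem makes no claim about low accuracy or about typical data. For $r<n$, padding matrices of order $r$ with zeros excludes time $2^{o(r^2/\log r)}\poly(L)$, to be compared with the bound $n^{O(r^2)}$ of \cite{EN}.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We encode a formula as a computation with about $k^2$ steps, each of which reads $\ell$ bits of a witness. Each step is carried out by one vector of a realization. All steps obey the same switching system, whose size is proportional to $k+\ell$. Taking $k,\ell=\Theta(n)$ gives a witness of $\Theta(n^3)$ bits.

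The difficulty is that several vectors can share a step and satisfy the port equations only on average. We arrange that cheating of this kind requires many vectors at \emph{every} step.

\subsection{Notations Used in the Proof}

Fix integers $g,k\ge2$ and $\ell\ge1$, and put $R=k(k+1)$. An \emph{address} is a residue $j$ modulo $R$. It is determined by the pair $(j\bmod k,\ j\bmod(k+1))$, and every pair occurs. A \emph{word} is an element $x\in\{0,1\}^\ell$.

Let $m(h)=(1,h,\dots,h^{2g})$. For $v=(v_0,\dots,v_{2g})$ and a polynomial $\phi(y)=\sum_t\phi_ty^t$ of degree at most $2g$, we write $v[\phi]=\sum_t\phi_tv_t$. Thus $m(h)[\phi]=\phi(h)$. We also put $v^\pm=(v_t\pm v_{t+1})_{0\le t<2g}$.

For a word $x$, define
\[
\tau_x(h)=4g\,2^\ell\Big(h-\sum_{t=1}^\ell2^{-t}x_t\Big),
\]
and let $M_x$ be the matrix with $M_xm(h)=m(\tau_x(h))$ for all $h$. Let $x(h)$ be the lexicographically first word that minimizes $|\tau_x(h)|$. Distinct words give values at distance at least $4g$. Therefore
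\begin{equation}\label{eq:far}
x\ne x(h)\quad\Longrightarrow\quad|\tau_x(h)|\ge2g\ \text{ and }\ |\tau_x(h)-\tau_{x(h)}(h)|\ge4g .
\end{equation}
The number $h$ will store the unread part of the witness, and $x(h)$ is its next word.

\subsection{Definitions and Basic Ingredients}

We first turn a formula into a subset sum problem whose weights have a product form. This is the only place where a logarithm is lost.

\begin{lem}\label{lem:sum}
There is a constant $C_1$ with the following property. Given a 3-CNF formula with $M\ge2$ clauses and integers $K,\ell$ with $\ell\ge C_1\log M$ and $K\ell\ge C_1M\log M$, one can compute integers $\theta,\sigma^\star$ and a vector $\vc\in\Z^\ell$ in time $\poly(K,\ell)$ such that the formula is satisfiable if and only if
\begin{equation}\label{eq:sum}
\sum_{j=1}^K\theta^{K-j}\langle\vc,x^j\rangle=\sigma^\star\qquad\text{for some words }x^1,\dots,x^K .
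\end{equation}
\end{lem}

\begin{proof}
By repeating literals, assume that every clause has three. Let $N=2^\kappa$ be the least power of two with $N\ge3M$. Introduce bits $y_{u,i}$ at positions $u\in[N,2N)$ and in layers $0\le i\le2\kappa$. List the literal occurrences clause by clause in layer $0$, and variable by variable in layer $2\kappa$.

The Bene\v{s} network routes every permutation along vertex-disjoint paths \cite{Benes,Leighton}. That is, we can find in polynomial time disjoint paths through the layers that join the two copies of each occurrence. Between layers $i$ and $i+1$, a path changes its position by $0$ or $\pm d_i$, where $d_i<N$ depends only on $i$.

The formula is satisfiable if and only if the bits can be chosen so that:
\begin{itemize}
\item they are constant along each path;
\item the three bits of each clause have sum at least $1$;
\item in the last layer, consecutive occurrences of a variable have difference $0$ if their signs agree, and sum $1$ otherwise.
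\end{itemize}
Each requirement consists of inequalities $F_e(u)\le b_{e,u}$ with $|b_{e,u}|\le1$, where $F_0,\dots,F_{E-1}$ are the $E=O(\kappa)$ forms
\[
\pm(y_{u,i}-y_{u+d,i+1})\ \ (d=0,\pm d_i),\qquad-(y_{u,0}+y_{u+1,0}+y_{u+2,0}),\qquad\pm y_{u,2\kappa}\pm y_{u+1,2\kappa}.
\]
Give each pair $(e,u)$ a slack $s_{e,u}\in\{0,\dots,7\}$, written with three bits. A position now carries $a=O(\log M)$ bits. Put $w=\lfloor\ell/a\rfloor$ and $Q=Kw$. For large $C_1$ we have $Q\ge3N$.

Provide these $a$ bits at all positions $0\le u<Q$, and read all bits at other positions as zero. Where $b_{e,u}$ is still undefined, set it to $3$ for $0\le u<Q$ and to $0$ otherwise. Consider the equations
\[
F_e(u)+s_{e,u}=b_{e,u},\qquad0\le e<E,\quad-N\le u<Q+N .
\]
They imply the requirements above. Conversely, a solution of those requirements extends to the equations if we set $y_{u,i}=0$ outside $[N,2N)$. Here we use that a form with $u\notin[0,Q)$ involves no position in $[N,2N)$.

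Multiply equation $(e,u)$ by $16^{e+E(u+N)}$ and add. The two sides of each equation always differ by less than $16$, so the sum holds if and only if all the equations hold. The forms are invariant under translation of $u$. Hence the coefficient of a bit at position $u$ is $16^{Eu}$ times an integer that depends only on which of the $a$ bits it is. Cut the positions into $K$ runs of length $w$ and take $\theta=16^{Ew}$. After padding $\vc$ with zeros, we obtain \eqref{eq:sum}.
\end{proof}

From now on, $\theta,\vc,\sigma^\star$ are given by Lemma~\ref{lem:sum} with $K=R-1$.

\begin{defi}[states and steps]
A \emph{state} is a triple $\xi=(u,v,w)$ of vectors in $\R^{2g+1}$. We put $\xi^\pm=(v^\pm,w^\pm)$. The \emph{pure states} are
\[
\xi(\bar h,h,\sigma)=\big(m(\bar h),\,m(h),\,\sigma m(h)\big).
\]
The \emph{step} with word $x$ is the linear map
\[
S_x(u,v,w)=\big(u,\ M_xv,\ M_x(\theta w+\langle\vc,x\rangle v)\big).
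\]
\end{defi}

On pure states a step acts by
\begin{equation}\label{eq:pure}
S_x\,\xi(\bar h,h,\sigma)=\xi\big(\bar h,\ \tau_x(h),\ \theta\sigma+\langle\vc,x\rangle\big).
\end{equation}
So $\sigma$ accumulates the sum in \eqref{eq:sum}, while $\bar h$ keeps a copy of the entire witness.

Divide each $a_\pi$ into $k$ slots and each $b_\pi$ into $k+1$ slots. We say that $z$ \emph{writes} $(a,b)$ at address $j$ on port $\pi$ if $a_\pi$ contains $a$ in slot $j\bmod k$, $b_\pi$ contains $b$ in slot $j\bmod(k+1)$, and all their other slots are zero. Then $a_\pi b_\pi^\T$ equals $ab^\T$ in the block indexed by $j$ and vanishes elsewhere.

\begin{defi}[gates and wires]\label{def:gates}
A \emph{gate} at address $j$ has an input state $\xi=(u,v,w)$ and an output state $\xi'$. On ports $1,2,3,4$ it writes, at address $j$, the pairs
\[
(\xi,\xi),\qquad(\xi',\xi'),\qquad(\xi^-,\xi^+),\qquad(u_0,u_0).
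\]
If $j\ne0$, we require $\xi'=S_x\xi$ for some word $x$. If $j=0$, we require $w=\sigma^\star v$ and $\xi'=(u,u,0)$.

A \emph{wire} at address $j$ has an arbitrary state $\omega$ and an arbitrary vector $e$. It writes $(-\omega,\omega)$ at address $j$ on port $1$, the same pair at address $j-1$ on port $2$, and $(-e,e)$ at address $j$ on port $3$. It is zero on port $4$.

An \emph{idle vector} has $a_\pi=0$ for all $\pi$, or $b_\pi=0$ for all $\pi$.

The targets are $T_1=0$, $T_2=0$, $T_3=0$ and $T_4=J$.
\end{defi}

\subsection{Supporting Results}

\begin{lem}\label{lem:size}
One can construct in time $\poly(g,k,\ell)$ a switching system of size $O(g(k+\ell))$ whose solutions, restricted to the ports, are exactly the gates, wires and idle vectors. If \eqref{eq:sum} is solvable, then the system has a balanced realization of length $2R+2$ with entries of absolute value $\lesssim1$.
\end{lem}

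\begin{proof}
To express $\xi'=S_x\xi$ for an unspecified word $x$, let $N_t$ be the matrix with $N_tm(h)=m(h-2^{-t})$. Start from $(v^0,w^0)=(v,\theta w)$, and for $t=1,\dots,\ell$ impose
\[
(v^t,w^t)=(v^{t-1},w^{t-1})\quad\text{or}\quad(v^t,w^t)=\big(N_tv^{t-1},\ N_t(w^{t-1}+c_tv^{t-1})\big).
\]
Then apply the diagonal map $m(h)\mapsto m(4g2^\ell h)$ to both components. After clearing denominators, this is a switching system of size $O(g\ell)$.

The statement ``at most one of the vectors $y_0,y_1,\dots$ is nonzero'' is equivalent to the conditions
\[
y_i=0\quad\text{or}\quad y_0+\dots+y_{i-1}=0,\qquad i\ge1 .
\]
Concatenate the four left vectors that a gate or wire writes. Express the result as a sum of $k$ vectors, at most one of which is nonzero, and use these as the slots. Do the same on the right with $k+1$ vectors. The left concatenation vanishes exactly when the right one does. So this selects a common address for all ports, at cost $O(gk)$.

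For a wire, shift the slots of port $2$ cyclically by one on both sides. For a gate at address $0$, require all slots other than slot $0$ to vanish. For a gate at another address, require slot $0$ to vanish on the left or on the right.

We now have systems for two kinds of gates, for wires, and for two kinds of idle vectors. Each contains the zero vector. Give each its own variables, let the ports be the sums of the five copies, and require at most one copy to be nonzero. This proves the first claim.

Let $x^1,\dots,x^{R-1}$ solve \eqref{eq:sum}. Put $h_R=0$ and $h_j=\tau_{x^j}^{-1}(h_{j+1})$, so that all $h_j$ lie in $[0,1]$. Put $\sigma_1=0$ and $\sigma_{j+1}=\theta\sigma_j+\langle\vc,x^j\rangle$, so that $\sigma_R=\sigma^\star$. Let $\xi_j=\xi(h_1,h_j,\sigma_j)$ for $1\le j\le R$, and let $\xi_{R+1}=\xi_1$.

At each address $j$, take one gate with input $\xi_j$ and output $\xi_{j+1}$, and one wire with $\omega=\xi_j$. We have $\xi_j^\pm=(1\pm h_j)e_j$ for a common vector $e_j$, and we give the wire $e=(1-h_j^2)^{1/2}e_j$. These $2R$ vectors form a realization, and two idle vectors make it balanced. The auxiliary variables are zeros, copies, and the intermediate vectors $v^t,w^t$, so all entries are $\lesssim1$ in absolute value.
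\end{proof}

We next record what the port equations say about an arbitrary realization. Let $G_j=\sum\xi\xi^\T$ and $G'_j=\sum\xi'\xi'^\T$, summed over the gates at address $j$. Ports $1$ and $2$ give
\begin{equation}\label{eq:gram}
G'_{j-1}=\sum_{\text{wires at }j}\omega\omega^\T=G_j .
\end{equation}
In particular, the outputs at $j-1$ and the inputs at $j$ span the same space. Every gate copies the first block $u$, so the matrix $H=\sum uu^\T$ is the same at all addresses. Port $4$ gives $H_{00}=1$.

Port $3$ says that $\sum\xi^-(\xi^+)^\T$ is symmetric and PSD. For polynomials $\phi,\psi$ of degree less than $2g$, its first diagonal block yields
\begin{align}
\sum v[y\phi]\,v[\psi]&=\sum v[\phi]\,v[y\psi],\label{eq:hankel}\\
\sum v[y\phi]^2&\le\sum v[\phi]^2 .\label{eq:contract}
\end{align}
The same relations hold with $w$ in place of $v$. The sums run over the inputs at any one address or, by \eqref{eq:gram}, over the outputs at any one address.

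The next lemma is the core of the proof.

\begin{lem}[rigidity]\label{lem:rigid}
If there is a realization of length less than $2gR$, then \eqref{eq:sum} is solvable.
\end{lem}

\begin{proof}
Some address has fewer than $g$ gates or fewer than $g$ wires. By \eqref{eq:gram}, $\rank H<g$.

\emph{Step 1: the initial states.} By \eqref{eq:gram}, the inputs at address $1$ have the form $(v,v,0)$. Let $H(\phi,\psi)=\sum v[\phi]v[\psi]$, summed over these inputs. Let $\psi$ be a monic polynomial of least degree $d$ with $H(\psi,\psi)=0$. Then $1\le d\le\rank H<g$.

The roots of $\psi$ are real and simple. Otherwise $\psi=((y-a)^2+b^2)\phi$ for some real $a,b$ and a real polynomial $\phi$, and \eqref{eq:hankel} gives
\[
0=H(\psi,\phi)=H\big((y-a)\phi,(y-a)\phi\big)+b^2H(\phi,\phi).
\]
This contradicts the minimality of $d$. Denote the roots by $\bar h_1,\dots,\bar h_d$.

By \eqref{eq:contract}, each $v$ annihilates all multiples of $\psi$ of degree at most $2g$. Hence it is a linear combination of the $m(\bar h_i)$. All inputs at address $1$ therefore lie in the span of the $d$ pure states $\xi(\bar h_i,\bar h_i,0)$.

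\emph{Step 2: propagation.} Let $1\le j<R$, and suppose that the inputs at address $j$ lie in the span of pure states $\xi(\bar h_i,h_i,\sigma_i)$, $i\le d$. Define
\begin{equation}\label{eq:update}
h_i'=\tau_{x(h_i)}(h_i),\qquad\sigma_i'=\theta\sigma_i+\langle\vc,x(h_i)\rangle .
\end{equation}
We claim that the outputs, and hence the inputs at address $j+1$, lie in the span of the $\xi(\bar h_i,h_i',\sigma_i')$. No bound on the number of gates at $j$ is assumed.

Let gate $\nu$ at address $j$ have input $\sum_i\gamma_{\nu i}\,\xi(\bar h_i,h_i,\sigma_i)$, word $x^\nu$, and output $(u'_\nu,v'_\nu,w'_\nu)$. Put
\[
y_{\nu i}=\tau_{x^\nu}(h_i),\qquad I_\nu=\{i:|y_{\nu i}|\ge2g\},\qquad\phi(y)=\prod_{i:\,|h_i'|<2g}(y-h_i').
\]
If $i\notin I_\nu$, then $x^\nu=x(h_i)$ by \eqref{eq:far}, so $y_{\nu i}=h_i'$ is a root of $\phi$. By \eqref{eq:pure},
\begin{equation}\label{eq:powers}
v'_\nu[y^t\phi]=\sum_{i\in I_\nu}\gamma_{\nu i}\,\phi(y_{\nu i})\,y_{\nu i}^t,\qquad0\le t\le d .
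\end{equation}
Thus $v'_\nu$ annihilates $\phi(y)\prod_{i\in I_\nu}(1-y/y_{\nu i})$. Expanding the product gives
\[
|v'_\nu[\phi]|\le\sum_{t=1}^d\binom dt(2g)^{-t}\,|v'_\nu[y^t\phi]| .
\]
Take the Euclidean norm over $\nu$ and apply \eqref{eq:contract} repeatedly. We obtain
\[
\Big(\sum_\nu v'_\nu[\phi]^2\Big)^{1/2}\le\Big(\big(1+\tfrac1{2g}\big)^d-1\Big)\Big(\sum_\nu v'_\nu[\phi]^2\Big)^{1/2}.
\]
The factor on the right is less than $\exp(1/2)-1<1$. So $v'_\nu[\phi]=0$ for all $\nu$, and by \eqref{eq:contract} all the quantities in \eqref{eq:powers} vanish.

The numbers $h_i$ need not be distinct, so we group the indices by the value of $h_i$. Each group is contained in $I_\nu$ or disjoint from it. Since $\phi(y_{\nu i})\ne0$ for $i\in I_\nu$, the Vandermonde system \eqref{eq:powers} shows that
\[
\sum_{i\in F}\gamma_{\nu i}=0\qquad\text{for every group }F\subseteq I_\nu .
\]
The same argument applied to $w'_\nu$ gives $\sum_{i\in F}\gamma_{\nu i}(\theta\sigma_i+\langle\vc,x^\nu\rangle)=0$, and hence $\sum_{i\in F}\gamma_{\nu i}\theta\sigma_i=0$.

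Such a group therefore contributes zero to the last two blocks of the output, whichever word is applied to it. Its contribution to the first block does not depend on the word. So on this group we may replace $x^\nu$ by $x(h_i)$ without changing the output. On all other groups these two words already agree. The output of gate $\nu$ is thus $\sum_i\gamma_{\nu i}\,\xi(\bar h_i,h_i',\sigma_i')$, as claimed.

\emph{Step 3: the final test.} After $R-1$ applications of Step 2, the inputs at address $0$ lie in the span of $d$ pure states $\xi(\bar h_i,h_i,\sigma_i)$. By \eqref{eq:update}, each $\sigma_i$ is a value of the left-hand side of \eqref{eq:sum}. The inputs span a space of dimension at least $\rank H\ge d$. Hence their span contains each of these pure states. All inputs at address $0$ satisfy $w=\sigma^\star v$, so $\sigma_1=\sigma^\star$.
\end{proof}

For the statement about finite accuracy, we need a stable version of the case $g=2$.

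\begin{lem}[stability]\label{lem:stable}
Let $g=2$, and suppose that \eqref{eq:sum} is unsolvable. Then every list of fewer than $4R$ vectors in $\calZ$, each of norm $\lesssim1$, has error $\gtrsim1$.
\end{lem}

\begin{proof}
Denote the error by $\eta^2$, and write $\approx$ for equality up to an error $\lesssim\eta^2$. We may assume that $\eta$ is below any fixed threshold $2^{-\poly(k,\ell)}$, since otherwise we are done. The relations \eqref{eq:gram}--\eqref{eq:contract} then hold up to errors $\lesssim\eta^2$, for polynomials with coefficients of absolute value $\lesssim1$.

Some address has at most one gate or at most one wire. So there is a vector $\bar u$ with $\sum uu^\T\approx\bar u\bar u^\T$ at all addresses. By port $4$ we may take $\bar u_0=1$. It follows that
\[
G_1\approx G_0'\approx(\bar u,\bar u,0)(\bar u,\bar u,0)^\T .
\]
Relation \eqref{eq:hankel} with $\phi=y^t$ and $\psi=1$ gives $\bar u_{t+1}\approx\bar u_1\bar u_t$. Hence $\bar u\approx m(\bar h)$ with $\bar h=\bar u_1$.

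Starting from $h_1=\bar h$ and $\sigma_1=0$, define $h_j,\sigma_j$ for $j\le R$ by iterating \eqref{eq:update}. The states $\xi_j=\xi(\bar h,h_j,\sigma_j)$ have norm $\lesssim1$, uniformly in $j$. Put
\[
D_j^2=\sum_{\text{inputs }\xi=(u,v,w)\text{ at }j}\|\xi-u_0\xi_j\|^2 .
\]
This is a linear function of $G_j$ with coefficients of absolute value $\lesssim1$. Since $G_1\approx\xi_1\xi_1^\T$, we have $D_1\lesssim\eta$.

Let $j<R$, and let gate $\nu$ at address $j$ have word $x^\nu$ and first coordinate $u_0=\gamma_\nu$. Its output is within distance $\lesssim D_j$ of $\gamma_\nu S_{x^\nu}\xi_j$. Put $y_\nu=\tau_{x^\nu}(h_j)$ and $\zeta_\nu=\gamma_\nu(y_\nu-h_{j+1})$. Applying \eqref{eq:contract} to the outputs, with $\phi=y-h_{j+1}$, gives
\[
\|(y_\nu\zeta_\nu)_\nu\|-\|(\zeta_\nu)_\nu\|\lesssim D_j+\eta .
\]
If $x^\nu=x(h_j)$, then $\zeta_\nu=0$. Otherwise $|y_\nu|\ge4$ and $|\zeta_\nu|\ge8|\gamma_\nu|$ by \eqref{eq:far}. So $|\gamma_\nu|\lesssim D_j+\eta$ for every gate with $x^\nu\ne x(h_j)$.

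Every output is therefore within distance $\lesssim D_j+\eta$ of $\gamma_\nu\xi_{j+1}$, and its first coordinate is $\gamma_\nu$. Since $G_j'\approx G_{j+1}$, we get $D_{j+1}\lesssim D_j+\eta$, uniformly in $j$. Chaining these estimates gives $D_R\lesssim\eta$.

The inputs at address $0$ satisfy $w_0=\sigma^\star v_0$ and $\sum u_0^2\approx1$. Hence $|\sigma_R-\sigma^\star|\lesssim\eta$. As \eqref{eq:sum} is unsolvable, the left-hand side is a positive integer, so $\eta\gtrsim1$.
\end{proof}

These lemmas combine into an unconditional reduction.

\begin{prop}\label{prop:reduction}
There is a constant $C$ with the following property. Given a 3-CNF formula with $M\ge2$ clauses and integers $g,k\ge2$ and $\ell$ with
\begin{equation}\label{eq:capacity}
\ell\ge C\log M,\qquad k^2\ell\ge CM\log M,
\end{equation}
one can construct in time $\poly(g,k,\ell)$ a symmetric integer matrix $X_0$ of order at most $Cg(k+\ell)$ such that, with $R=k(k+1)$:
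\begin{enumerate}[label=(\alph*)]
\item if the formula is satisfiable, then $\cpr(X_0)\le2R+Cg(k+\ell)$;
\item if it is unsatisfiable, then $\cpr(X_0)\ge2gR$;
\item if it is unsatisfiable and $g=2$, then $\|X_0-UU^\T\|_F\gtrsim1$ for every $U\ge0$ with fewer than $4R$ columns.
\end{enumerate}
\end{prop}

\begin{proof}
Apply Theorem~\ref{thm:transform} to the system of Lemma~\ref{lem:size}, with $\Lambda\ge2gR$ large enough to bound the entries of the realization in that lemma. Part (a) follows from Theorem~\ref{thm:transform}(a). Parts (b) and (c) follow from Theorem~\ref{thm:transform}(b) together with Lemmas~\ref{lem:rigid} and~\ref{lem:stable}.
\end{proof}

To reach factorization ranks close to $n^2/2$, we add a block of known cp-rank.

\begin{lem}\label{lem:pad}
Let $q=\lfloor\sqrt n\rfloor$, and let $t$ be an integer with $0\le t\le\binom q2(q-1)^2=(1/2-o(1))n^2$. One can construct in time $\poly(n)$ an integer matrix $Y$ of order $n$ such that $\cpr(Y)=t$ and $\|Y-UU^\T\|_F\gtrsim1$ for every $U\ge0$ with fewer than $t$ columns.
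\end{lem}

\begin{proof}
We may assume $n=q^2$, padding with zeros otherwise. Split the coordinates into $q$ groups of size $q$. An \emph{atom} is a $0/1$ vector with exactly one $1$ in each group.

There are $\binom q2(q-1)^2$ atoms that select the first coordinate in all but exactly two groups. Their outer products are linearly independent, since each has a nonzero entry where all the others vanish. Let $A_1,\dots,A_t$ be $t$ of these outer products, and put
\[
Y=\sum_{i=1}^tK^iA_i,\qquad K=n^2\,(n^2)!+1 .
\]
Clearly $\cpr(Y)\le t$.

Suppose that $U\ge0$ has fewer than $t$ columns and $\eps=\|Y-UU^\T\|_F\le1$. The matrix $Y$ vanishes between distinct coordinates of a group, so in each column of $U$ at most one entry per group exceeds $\sqrt\eps$. Also, $Y$ annihilates the difference of any two group indicators, so the group sums of a column differ by $\lesssim\sqrt\eps$. Each column is therefore within distance $\lesssim\sqrt\eps$ of a multiple of an atom. Consequently $Y$ is within distance $\lesssim\sqrt\eps$ of a space spanned by fewer than $t$ outer products of atoms.

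By Cramer's rule, this space is cut out by integer linear forms with coefficients at most $(n^2)!$ in absolute value. One such form $F$ does not vanish on all the $A_i$. Since $|F(A_i)|<K$, the number $F(Y)=\sum_iK^iF(A_i)$ is a nonzero integer. Hence $\eps\gtrsim1$.
\end{proof}

\subsection{Formal Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (a).} Take $g=2$, $k=\lfloor\eta\sqrt r\rfloor$ and $\ell=\lfloor\eta^3n\rfloor$, where $\eta>0$ is a small constant depending on $\delta$. Since $n\le r\le n^2$, for large $n$ we have
\[
2C(k+\ell)\le\min\{R,\ 4C\eta n\},\qquad3R\le r .
\]
For a sufficiently small $c_1=c_1(\delta)>0$, condition \eqref{eq:capacity} holds for large $n$ whenever
\[
M\le\Phi(n):=c_1\,nr(n)/\log n .
\]
Given a formula with a large number $M$ of clauses, choose the least such $n$. Then $n\le\poly(M)$ and $\Phi(n)\le4\Phi(n-1)<4M$.

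Let $X_0$ be the matrix of Proposition~\ref{prop:reduction}. Its order is $n_0\le4C\eta n$. For small $\eta$, Lemma~\ref{lem:pad} gives a matrix $Y$ of order $n-n_0$ with $t=r-3R$. Let $X$ be the block diagonal matrix with blocks $X_0$ and $Y$. If the formula is satisfiable, then $\cpr(X)\le3R+t=r$, so \eqref{eq:SNMF} and \eqref{eq:split} have optimal value zero.

Suppose that the formula is unsatisfiable. Let $U\ge0$ have $r$ columns, and let $\eps=\|X-UU^\T\|_F\le1$. The off-diagonal block of $X$ is zero, so every column of $U$ is at most $\sqrt\eps$ throughout one of the two blocks. Assign the column to the other block. This gives approximate factorizations of $X_0$ and $Y$ with errors $\lesssim\eps$ and with $r$ columns in total. Either the first has fewer than $4R$ columns or the second has fewer than $t$. By Proposition~\ref{prop:reduction}(c) and Lemma~\ref{lem:pad}, $\eps\gtrsim1$. So the optimal value of \eqref{eq:SNMF} is at least $2^{-\poly(n)}$.

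The same is true of \eqref{eq:split}. If its objective equals $\eps^2\le1$ at $(U,V)$, then $\|U-V\|_F\lesssim\eps$ and
\[
\|U\|_F^2+\|V\|_F^2=\|U-V\|_F^2+2\trace(UV^\T)\lesssim1 .
\]
Hence $\|X-UU^\T\|_F\le\|X-UV^\T\|_F+\|U\|_F\|U-V\|_F\lesssim\eps$, which forces $\eps\gtrsim1$.

Any of the algorithms excluded in (a) would thus decide satisfiability in time $2^{4cM/c_1}\poly(M)$. For $c<c_0c_1/4$, this contradicts ETH.

\emph{Part (b).} Take $g=2\lceil\rho\rceil$ and $k=\ell=\lfloor n/(2Cg)\rfloor$. Since $\rho\le n^{1/4}$, for large $n$ we have $Cg(k+\ell)\le n\le R$. For a sufficiently small absolute constant $c_2>0$, condition \eqref{eq:capacity} holds for large $n$ whenever
\[
M\le\Phi(n):=c_2\,(n/\rho(n))^3/\log n .
\]
Again choose the least such $n$. As $\rho$ is nondecreasing, $\Phi(n)\le8\Phi(n-1)<8M$.

Pad $X_0$ with zeros to a matrix $X$ of order $n$. A satisfiable formula gives $\cpr(X)\le3R$, and an unsatisfiable one gives $\cpr(X)\ge4\rho R$.

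First test whether $X$ is completely positive, using Theorem~\ref{thm:dual}. This takes time $2^{O(n^2\log n)}=2^{o(M)}$, because $M=\Omega(n^{9/4}/\log n)$. If $X$ is not completely positive, the formula is unsatisfiable. Otherwise, run the assumed approximation algorithm. Its answer is at most $3\rho R$ exactly when the formula is satisfiable. The total time is $2^{o(M)}+2^{8cM/c_2}\poly(M)$, which contradicts ETH for $c<c_0c_2/8$.
\end{proof}

\section{Conclusion}

Variable splitting lets the algorithms of nonsymmetric NMF find critical points of symmetric NMF. We have shown that, under ETH, the global problems are far apart: the exponent of the running time is at most quadratic in $n$ for the former and is $n^{3-o(1)}$ for the latter. The cubic exponent survives every subpolynomial approximation of the cp-rank. It holds up to $r=(1/2-\delta)n^2$ and is gone at the Carath\'eodory bound.

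Three questions remain. The first is whether the factor $\log n$, which enters only through Lemma~\ref{lem:sum}, can be removed. The second is the correct dependence on the approximation factor $\rho$: for completely positive inputs, testing all $r\le n^2/\rho$ takes time $2^{O(n^3/\rho)}$, while our lower bound has $\rho^3$ in the denominator. The third is whether symmetric nonnegative tensors of order $d$ have the analogous exponent $n^{d+1-o(1)}$.

\end{document}
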